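# Equal Airtime is Asymptotically Optimal for Minimizing Age with Chase Combining over Power-Limited Rayleigh Multiaccess Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Persistent round-robin (RR-P) is known to be asymptotically within 6.4% of the optimal Age of Information (AoI) under a high-SNR model of Hybrid ARQ (HARQ) with given error probabilities. This paper asks what happens when the terminals choose their transmit powers, and hence their error probabilities. We consider $N$ terminals with i.i.d. Rayleigh block fading, arbitrary path losses, one-bit feedback, and a power that stays fixed over the retransmissions of each packet. With Chase combining and individual average power budgets, we determine the optimal AoI in closed form within a factor of $1+8/N$, for every $N$ and every channel profile. This factor is attained by a round-robin policy, RR-A, that gives all terminals the same airtime and uses no channel knowledge. RR-P can be worse by a factor of order $N$. If each terminal knows its own path loss, the asymptotic gap of RR-A is at most 6% with type-I HARQ, and at most 1.8% with incremental redundancy at one bit per symbol. Finally, suppose that selfish terminals choose constant powers to trade age against energy. With Chase combining, the price of anarchy is at most $(N+4)/(N-4)$ under RR-A for $N>4$, but it can grow as $N^{1/3}$ under RR-P even for identical terminals.

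## I. Introduction

Age of Information (AoI) [1] measures how old the newest status at a destination is. When many terminals share an unreliable channel, the standard design rule is a square-root law: a terminal that needs $g_n$ slots per update should receive a share of the slots proportional to $\sqrt{g_n}$. This allocation underlies the lower bound of Kadota *et al.* [2] and the cyclic schedulers of [3].

Jiang [4] showed that with HARQ little is lost by ignoring this law. Persistent round-robin (RR-P) serves the terminals cyclically, each until its packet is decoded. In the fading model of [4], it is asymptotically within 6.4% of the optimum. That model is a high-SNR approximation of Chase combining over Rayleigh fading. It confines $g_n$ to $[1,e]$ and treats the error probabilities as given. A terminal, however, sets its error probability through its transmit power. Since combining makes use of failed transmissions, a terminal can save energy by transmitting weakly for many slots, and RR-P lets it keep the channel throughout. We therefore ask which form of round-robin is near-optimal once the powers are chosen too.

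Age and transmit power have been studied jointly on a single link, e.g., in [5], [6]. Ceran *et al.* [7] treat multi-user HARQ with given error probabilities and a limit on the number of transmissions. Tang *et al.* [8] treat individual power constraints with observed channel states and no combining. Selfish trade-offs between age and transmission cost on a collision channel appear in [9]. Closest in spirit is the work of Tan and Guttag on throughput in multi-rate WLANs. They advocated equal time shares [10], and showed that equal transmission opportunities lead selfish nodes to inefficient equilibria [11]. We know of no earlier closed-form optimum or near-optimality guarantee for multi-user AoI with both packet combining and power control.

We study a policy, round-robin in airtime (RR-A), that equalizes slots instead of deliveries. The channel is the Rayleigh block-fading channel of [4, Appendix A], without the high-SNR approximation. As in [4], all transmissions of one packet use the same power. In this setting RR-A has the following properties.

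**Near-optimality:** With Chase combining and average power budgets, RR-A is within a factor of $1+8/N$ of the best joint scheduling and power control policy, uniformly over path losses and budgets. It uses no channel knowledge. RR-P can lose a factor of order $N$, and square-root sharing a factor approaching $4/3$.

**Robustness to the HARQ type:** If each terminal knows its own path loss, the same scheduler has an asymptotic gap of at most 6% with type-I HARQ. With incremental redundancy at $R$ nats per symbol, the gap is at most $(\sqrt{1+R}-1)^2/(4\sqrt{1+R})$.

**Robustness to selfishness:** The same asymptotic gaps hold for the combined cost of age and energy when each terminal picks its power selfishly. Under RR-P, by contrast, switching on Chase combining can make every selfish terminal worse off.

Section II gives the model, Section III the main results, and Section IV numerical values of the bounds. Two longer proofs are placed in the appendices.

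## II. System Model

There are $N$ terminals and a central node. Time is slotted, at most one terminal transmits per slot, and status packets are generated at will. The AoI $h_n(t)$ of terminal $n$ is the time since the generation of its newest delivered packet. It equals 1 just after a packet succeeds at its first attempt. For a policy $\pi$, define

$$\bar\Delta_\pi\triangleq\limsup_{T\to\infty}\frac1{TN}\sum_{t=1}^T\sum_{n=1}^N\mathbb E[h_n(t)].$$

The corresponding average for terminal $n$ alone is $\Delta_n$. We write $\bar{\mathbb M}[x_n]\triangleq\frac1N\sum_nx_n$.

### A. Status Updates with HARQ and Power Control

The fading gains are exponential with mean 1 and independent across slots and terminals. Packets have rate $R>0$ nats per symbol. The path loss of terminal $n$ is described by $\theta_n>0$, the power at which its mean received SNR equals $e^R-1$.

We use the usual outage description of HARQ [12]. A packet sent at power $P$ in slots with gains $X_1,X_2,\dots$ is decoded at the first $k$ for which

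$$\begin{aligned}
&PX_k\ge\theta_n&&\text{(type-I)},\\
&P(X_1+\dots+X_k)\ge\theta_n&&\text{(Chase combining, CC)},\\
&\textstyle\sum_{i\le k}\ln\big(1+(e^R-1)PX_i/\theta_n\big)\ge R&&\text{(incremental redundancy, IR)}.
\end{aligned}$$

All terminals use the same HARQ type. Each transmission is followed by an immediate, error-free ACK or NACK.

Let $g_n(P)$ be the mean number of transmissions that a packet needs. Set $r_n(P)=1/g_n(P)$ and $r_n(0)=0$, and let $\hat r_n$ be the least concave majorant of $r_n$ on $[0,\infty)$. Define

$$G_n(P)\triangleq 1/\hat r_n(P),\qquad \mathcal E_n(P)\triangleq P\,G_n(P).$$

These are the slots and the energy spent per update when powers may be mixed with mean $P$. The function $G_n$ is continuous, nonincreasing and at least 1.

A *turn* is a run of consecutive slots held by one terminal. During a turn the terminal generates one packet, and the turn ends when that packet is delivered. Two constants are used throughout:

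$$c\triangleq\begin{cases}1&\text{type-I and CC},\\ \sqrt{1+R}&\text{IR},\end{cases}\qquad d\triangleq2c-1 .$$

**Lemma 1.**

(i) With CC, $G_n(P)=1+\theta_n/P$.

(ii) With type-I HARQ, $G_n(P)=\varphi(\theta_n/P)$, where $\varphi(x)=e^x$ for $x\le1$ and $\varphi(x)=ex$ for $x\ge1$.

(iii) With IR, $\mathcal E_n$ is differentiable and $1\le\mathcal E_n'(P)\le1+R$.

(iv) For each type and each $P>0$, there is a way of conducting a turn, called *mode $P$*, with mean energy $\mathcal E_n(P)$. Its length $K$ has mean $G=G_n(P)$, and satisfies $\Pr\{K=1\}>0$ and

$$\mathbb E[(K-t)^+]\le G\,e^{-t/(cG)},\qquad t\ge0. \tag{1}$$

With CC, mode $P$ transmits at the constant power $P$.

*Proof:* See Appendix A. Part (i) is classical; see, e.g., [13]. ∎

### B. Policies and Problem Formulation

In each slot a policy may idle, start a new packet at any power, or retransmit an undelivered packet at that packet's original power. It may use all system parameters, the entire ACK/NACK history and randomization. It does not observe the fading gains.

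Let $P_n(t)$ be the power of terminal $n$ in slot $t$, with $P_n(t)=0$ if it is silent. Given budgets $W_n>0$, we require

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[P_n(t)]\le W_n,\qquad n=1,\dots,N. \tag{2}$$

The infimum of $\bar\Delta_\pi$ subject to (2) is $\bar\Delta_{\mathsf{opt}}$. We put $a_n\triangleq\theta_n/W_n$ and $\bar a\triangleq\bar{\mathbb M}[a_n]$.

## III. Optimality of RR-A with Power Control

We first bound the AoI of any policy in terms of its airtime shares. We then show that RR-A nearly meets this bound at equal shares, and that equal shares nearly minimize it.

### A. AoI Lower Bound with Power Budgets

A terminal with airtime share $1/(Nu)$ can afford the power $NW_nu$. Its mean inter-delivery time is then $N\tau_n(u)$, where

$$\tau_n(u)\triangleq u\,G_n(NW_nu)=\frac{\mathcal E_n(NW_nu)}{NW_n}.$$

Let $F\triangleq\inf\big\{\bar{\mathbb M}[\tau_n(u_n)]:u_n>0,\ \bar{\mathbb M}[1/u_n]\le1\big\}$.

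**Lemma 2 (Lower Bound).** Every policy satisfying (2) has $\bar\Delta_\pi\ge\frac N2F+\frac12$.

*Proof:* Consider a packet of terminal $n$ sent at power $P$. Let $K$ be the number of transmissions it needs, and put $m(k)=\mathbb E[K-k\mid K>k]$. Earlier transmissions never hinder decoding, so $m(k)\le m(0)=g_n(P)$.

Define the packet's *progress* as 1 if it is decoded, and as $1-m(k)/g_n(P)\ge0$ after $k$ failures. Since

$$m(k)=1+\Pr\{K>k+1\mid K>k\}\,m(k+1),$$

each transmission raises the progress by $r_n(P)$ in conditional expectation. The number $D_n(T)$ of packets decoded by time $T$ is at most the total progress of the terminal's packets. Hence

$$\mathbb E[D_n(T)]\le\sum_{t\le T}\mathbb E\big[\hat r_n(P_n(t))\big].$$

Take a sequence of horizons along which the expected fraction of slots in which terminal $n$ transmits converges to some $f_n$, for every $n$. Then $\sum_nf_n\le1$. If $f_n>0$, Jensen's inequality over those slots and (2) give, along this sequence,

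$$\limsup\frac{\mathbb E[D_n(T)]}T\le\frac{f_n}{G_n(W_n/f_n)}. \tag{3}$$

As in [2], the deliveries cut the horizon into at most $D_n(T)+1$ runs, and in each run the AoI is at least $1,2,3,\dots$. The Cauchy–Schwarz and Jensen inequalities give

$$\frac1T\sum_{t\le T}\mathbb E[h_n(t)]\ge\frac{T}{2(\mathbb E[D_n(T)]+1)}+\frac12. \tag{4}$$

If some $f_n=0$, then (4) gives $\bar\Delta_\pi=\infty$. Otherwise, combine (3) and (4) and put $u_n=1/(Nf_n)$. ∎

With CC, the reciprocal of the right side of (3) is

$$\frac{G_n(W_n/f_n)}{f_n}=\frac1{f_n}+a_n. \tag{5}$$

The channel enters only through an additive term that does not depend on the airtime. Extra airtime is therefore worth exactly as much to a weak terminal as to a strong one.

**Corollary 1.** With CC, $\bar\Delta_{\mathsf{opt}}\ge(N+\bar a+1)/2$. Moreover, RR-P with any power control satisfying (2) has AoI at least $(C_0+1)/2$, where $C_0>\max_na_n$ solves $\sum_n(C_0-a_n)^{-1}=1$.

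*Proof:* The first claim follows from (3)–(5) and $\bar{\mathbb M}[1/f_n]\ge N$. Under RR-P the delivery counts differ by at most one, so along a further subsequence they have a common rate $1/C$. By (3) and (5), $C\ge1/f_n+a_n$ for every $n$. Then $\sum_nf_n\le1$ forces $C\ge C_0$, and (4) applies. ∎

### B. Achievable AoI by RR-A

Equal shares alone are not enough. Giving each terminal one slot per frame lets a packet grow stale between retransmissions. Charging each turn in full as soon as it ends, as in start-time fair queueing [14], makes the deliveries irregular. RR-A keeps turns uninterrupted and charges each one in $N$ installments.

**Definition 1.** RR-A proceeds in rounds. In each round, the terminals that are due take one turn each, in index order. The others are skipped without using a slot. Each terminal is first due in a round drawn independently and uniformly from $\{1,\dots,N\}$. After a turn, it is next due $Y$ rounds later, where $Y$ is the total length of its last $N$ turns. Turns before the first count as having length 1.

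The scheduler needs only the times of the ACKs.

**Theorem 1.** Suppose that under RR-A each terminal $n$ conducts its turns independently in a fixed mode $P_n$, and write $G_n=G_n(P_n)$. Then terminal $n$ holds a fraction $1/N$ of the slots, its average power is $P_n/N$, and

$$\frac N2G_n\le\Delta_n\le\frac{N+4d}2\,G_n+\frac{2d}N\sum_{k\ne n}G_k. \tag{6}$$

In particular, $\bar\Delta_{\mathsf{RR\text{-}A}}\le\frac{N+8d}2\,\bar{\mathbb M}[G_n]$.

*Proof:* See Appendix B. ∎

The mode $P_n=NW_n$ thus meets the budget exactly, and it gives $G_n=\tau_n(1)$.

### C. Near-Optimality of RR-A

Define

$$\rho\triangleq\begin{cases}1&\text{CC},\\[2pt] 1.06&\text{type-I},\\[2pt] 1+\dfrac{(\sqrt{1+R}-1)^2}{4\sqrt{1+R}}&\text{IR}.\end{cases}$$

**Lemma 3.** $\bar{\mathbb M}[\tau_n(1)]\le\rho F$.

*Proof:* It suffices to find $\mu\ge0$, common to all terminals, such that

$$\rho\,\tau_n(u)+\mu\Big(\frac1u-1\Big)\ge\tau_n(1)\quad\text{for all }u>0. \tag{7}$$

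Averaging (7) over $n$ at any feasible $(u_n)$ then proves the lemma. We drop the terminal index.

*CC.* Here $\tau(u)=u+a/N$. With $\mu=1$, (7) reads $u+1/u\ge2$.

*IR.* Take $\mu=\sqrt{1+R}$, so that $2\sqrt{\rho\mu}=1+\mu$. By Lemma 1, $1\le\tau'\le\mu^2$. Also, $\tau(u)/u$ is nonincreasing and at least 1. Put $s=1$ if $u\ge1$, and $s=\min\{\tau(u)/u,\mu^2\}$ if $u<1$. In both cases

$$1\le s\le\mu^2,\qquad \tau(u)\ge su,\qquad \tau(1)-\tau(u)\le s(1-u).$$

The left side of (7) minus the right side is therefore at least

$$\rho su+\frac\mu u-s-\mu\ \ge\ (1+\mu)\sqrt s-s-\mu=(\sqrt s-1)(\mu-\sqrt s)\ge0 .$$

*Type-I.* Take $\mu=0.62$ and put $y=a/N$, so that $\tau(u)=u\varphi(y/u)$. The function $\varphi$ is convex, and its tangent at $x\in[0,1]$ gives $\tau(u)\ge e^x((1-x)u+y)$. Minimizing over $u$ shows that the left side of (7) is at least

$$L_x(y)=2\sqrt{\rho\mu e^x(1-x)}-\mu+\rho e^xy .$$

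Choose $x$ as follows.

| Range of $y$ | $x$ | $L_x(y)$ is at least |
|---|---|---|
| $[0,1/8]$ | $0$ | $1.001+1.06y$ |
| $[1/8,1/2]$ | $0.3$ | $0.956+1.43y$ |
| $[1/2,1]$ | $0.75$ | $0.559+2.244y$ |
| $[1,\infty)$ | $1-\ln\rho$ | $0.006+ey$ |

In the first three rows, the line exceeds $e^y$ at both endpoints, because $e^{1/8}<1.1332$, $e^{1/2}<1.649$ and $e<2.719$. By convexity it exceeds $e^y$ on the whole interval. In the last row, $\varphi(y)=ey$. Thus $L_x(y)\ge\varphi(y)=\tau(1)$ in every case. ∎

**Theorem 2.** For every $N$, all path losses and all budgets, RR-A with modes $P_n=NW_n$ satisfies (2) and

$$\bar\Delta_{\mathsf{RR\text{-}A}}\le\rho\Big(1+\frac{8d}N\Big)\bar\Delta_{\mathsf{opt}} .$$

With CC, the policy does not depend on the $\theta_n$, and

$$\frac{N+\bar a+1}2\le\bar\Delta_{\mathsf{opt}}\le\bar\Delta_{\mathsf{RR\text{-}A}}\le\Big(1+\frac8N\Big)\frac{N+\bar a}2. \tag{8}$$

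*Proof:* Combine Theorem 1 with Lemmas 2 and 3. For (8), use Corollary 1 and $G_n=1+a_n/N$. ∎

**Remark 1.** Neither equal turns nor square-root shares have such a guarantee with CC.

For RR-P, let $a_1\to\infty$ with the other $a_n$ fixed. By Corollary 1 and (8), its ratio to the optimum has lower limit at least $N^2/(N+8)$.

For square-root sharing, let $a_1=2((N-1)^2-1)$ and let the other $a_n$ tend to 0. Suppose that budgets are spent fully and shares are proportional to $\sqrt{G_n}$. Terminal 1 then receives half of the slots. By (3)–(5), the AoI is at least $(2-o(1))N$, whereas the optimum is $(3/2+o(1))N$.

**Remark 2.** The IR constant has the same Kantorovich form as the bound in [4, Theorem 2]. There it comes from the range of the mean number of transmissions, which is unbounded in the present model. Here it comes from the range of the slope $\mathcal E_n'$. The gap $\rho-1$ is below 1.8% at one bit per symbol and below 4.9% at two.

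The type-I constant in Lemma 3 cannot be lowered to 1.058. To see this, give $3/8$ of the terminals $a_n=1.9N$ and $u_n=2$, and give the rest $a_n\to0$ and $u_n=1/1.3$. Then $\bar{\mathbb M}[\tau_n(1)]/\bar{\mathbb M}[\tau_n(u_n)]$ tends to $1.0585\ldots$

### D. Selfish Power Control

Now replace the budgets by energy prices $\beta_n>0$. The cost of terminal $n$ is

$$J_n\triangleq\Delta_n+\beta_n\cdot(\text{average power of terminal }n).$$

Let $J_{\mathsf{opt}}$ be the infimum of $\bar{\mathbb M}[J_n]$ over all policies of Section II-B, without constraint (2).

Given the scheduler, each terminal chooses once a value $P_n>0$ to minimize its own cost. Under RR-A this value is its mode, and under RR-P it is its constant transmit power. With CC these coincide. An *equilibrium* is a pure or mixed Nash equilibrium with finite expected costs. Define

$$J_n^*\triangleq\min_{P>0}\Big\{\frac N2G_n(P)+\frac{\beta_nP}N\Big\},$$

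and let $P_n^*$ be a minimizer. With CC, $J_n^*=N/2+\sqrt{2\beta_n\theta_n}$.

**Theorem 3.** Let $N>4d$. For all path losses and prices, every equilibrium under RR-A satisfies

$$\bar{\mathbb M}[J_n]\le\frac{N+4d}{N-4d}\,\bar{\mathbb M}[J_n^*]\le\rho\,\frac{N+4d}{N-4d}\,J_{\mathsf{opt}} .$$

The same holds if each terminal is restricted to a finite menu containing $P_n^*$, in which case an equilibrium always exists.

*Proof:* Consider any policy of finite cost, and let $W_n$ be its average powers. These are positive, by (3) and (4). Lemmas 2 and 3 show that its cost is at least

$$\frac1\rho\,\bar{\mathbb M}\Big[\frac N2G_n(NW_n)+\beta_nW_n\Big]\ge\frac1\rho\,\bar{\mathbb M}[J_n^*].$$

This proves the second inequality.

The first follows from a smoothness argument in the sense of [15]. In an equilibrium, terminal $n$ does not gain by moving to $P_n^*$. The upper bound in (6) therefore gives

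$$J_n\le\Big(1+\frac{4d}N\Big)J_n^*+2d\,\mathbb E\big[\bar{\mathbb M}[G_k]\big],$$

where the expectation is over the mixed strategies. The lower bound in (6) gives $\mathbb E[\bar{\mathbb M}[G_k]]\le\frac2N\bar{\mathbb M}[J_k]$. Average over $n$ and rearrange. Existence for finite menus is Nash's theorem. ∎

RR-P has no such guarantee, even without heterogeneity. In the next theorem, the price is chosen so that age and energy cost have the same order at the optimum.

**Theorem 4.** Consider RR-P with identical terminals and $\beta\theta=N^2/2$.

(i) With CC, there is a unique equilibrium, and in it $J_n\ge\Delta_n\ge\frac N2(N/3)^{1/3}$. Its cost divided by $J_{\mathsf{opt}}$ is $(1+o(1))(N/81)^{1/3}$.

(ii) With type-I HARQ and $N\ge300$, an equilibrium exists. In every equilibrium, $\Delta_n\le2N+5$ and $J_n\le3.36N+5$.

Consequently, for $N\ge1000$, switching on Chase combining strictly increases both the equilibrium AoI and the equilibrium cost of every terminal.

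*Proof:* Put $x_n=\theta/P_n$, $g_n=g_n(P_n)$ and $C=\sum_ng_n$. Let $K_k$ be the turn length of terminal $k$. Under RR-P, terminal $n$ has average power $P_ng_n/C$, and by [4, Appendix C],

$$\Delta_n=g_n+\frac{C^2+\sum_k\operatorname{Var}K_k}{2C}-\frac12. \tag{9}$$

(i) Here $K_n-1$ is Poisson with mean $x_n$, so

$$J_n=1+x_n+\frac C2+\frac{N^2-N}{2C}+\frac{N^2}{2x_nC}.$$

This is strictly convex in $x_n$ and tends to infinity at both ends of $(0,\infty)$. Equilibria are therefore pure, and they are exactly the solutions of

$$3=\frac{N^2-N}{C^2}+\frac{N^2}{x_nC^2}+\frac{N^2}{x_n^2C},\qquad n=1,\dots,N.$$

For a given $C$, the right side strictly decreases in $x_n$. Hence all $x_n$ equal a common value $x$, and

$$3=\frac{1-1/N}{(1+x)^2}+\frac1{x(1+x)^2}+\frac N{x^2(1+x)}. \tag{10}$$

This equation has exactly one positive root. The root satisfies $(1+x)^3\ge N/3$ and $x\sim(N/3)^{1/3}$. Thus $\Delta_n\ge C/2\ge\frac N2(N/3)^{1/3}$, and $J_n\sim\frac N2(N/3)^{1/3}$.

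On the other hand, $J_{\mathsf{opt}}\ge J_n^*=3N/2$, and RR-P with all $x_n=1$ has cost $3N/2+7/4$. This gives the stated ratio.

(ii) Here $K_n$ is geometric with mean $g_n=e^{x_n}$. Fix a terminal and treat its mean $g$ as its strategy. Let $H\ge N-1$ be the sum of the other terminals' means, and let $Q\le H^2$ be the sum of their squares. By (9), the terminal's AoI and energy cost are, respectively,

$$2g-1+\frac{H^2+Q}{2(H+g)}\qquad\text{and}\qquad\frac{N^2}{2(1+H/g)\ln g}.$$

The AoI has derivative at least 1 in $g$. At $g=e$, the energy cost is at most $eN/2$.

We claim that $g=e$ strictly dominates every $g\ge4$. Such a $g$ has a larger AoI. It has a smaller energy cost only if

$$\ln g>1+H\Big(\frac1e-\frac{\ln4}4\Big)\ge1+0.02(N-1).$$

For $N\ge300$ this implies $g-e>eN$, so the added AoI exceeds the saving. This proves the claim.

In any equilibrium, therefore, all means are below 4. When all means are at most 4, (9) gives

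$$\Delta_n=g_n-1+\frac C2+\frac{\sum_kg_k^2}{2C}\le2N+5 .$$

The deviation to $g=e$ then bounds the equilibrium cost by $2N+5+eN/2\le3.36N+5$.

For existence, restrict all strategies to $[e^{1/30},4]$. A game with compact metric strategy sets and continuous costs has a mixed equilibrium [16]. Against that equilibrium, any $g<e^{1/30}$ has energy cost at least $N/(8\ln g)>3.75N$, and any $g>4$ is dominated. It is thus an equilibrium of the unrestricted game.

Finally, $\frac N2(N/3)^{1/3}>3.46N>3.36N+5$ for $N\ge1000$. ∎

**Remark 3.** Without combining, the energy per update is $Pe^{\theta/P}$, which is smallest at $P=\theta$. Energy-efficient operating points of this kind are familiar from power control games [17], and this one keeps selfish terminals from slowing down too far. With combining, the energy per update is $P+\theta$, so every reduction of power saves energy per update. Under RR-P the resulting delay falls on all $N$ terminals. Under RR-A it falls, to first order, only on the terminal that causes it.

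## IV. Numerical Results

The values below are evaluations of the formulas above for CC, not simulations.

Table I considers power budgets with $N=100$. Ninety terminals have $a_n=10$, and ten weaker terminals share a larger value. RR-A stays within 8% of the lower bound, while the AoI of RR-P is driven by the weakest terminals.

**Table I. AoI with power budgets**

| $a_n$ of weak terminals | Optimum, at least | RR-A, at most | RR-P, at least |
|---|---|---|---|
| 100 | 60.0 | 64.3 | 68.2 |
| 300 | 70.0 | 75.1 | 157.6 |
| 1000 | 105.0 | 112.9 | 505.9 |

Table II considers the identical selfish terminals of Theorem 4, for which $J_{\mathsf{opt}}/N\ge1.5$. The RR-P entries come from (10), and the RR-A entries from Theorem 3.

**Table II. Equilibrium cost divided by $N$**

| $N$ | RR-A, at most | RR-P |
|---|---|---|
| $10^2$ | 1.625 | 2.18 |
| $10^3$ | 1.513 | 3.90 |
| $10^4$ | 1.502 | 7.85 |

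## V. Conclusions

With Chase combining over i.i.d. Rayleigh fading and average power budgets, the optimal AoI is $(N+\bar a)/2$ up to a factor of $1+8/N$. A channel-agnostic policy with equal airtime attains this factor. The same scheduler has explicit gaps for type-I HARQ and incremental redundancy, and its asymptotic guarantees survive selfish power control. RR-P loses its near-optimality under both power budgets and selfish power control.

The exact separation (5) depends on Rayleigh fading and on the use of one power for all transmissions of a packet. Power adaptation within a packet and time-correlated fading are not covered. We also do not claim that the incremental-redundancy constant is tight.

## Appendix A: Proof of Lemma 1

We omit the terminal index.

*Constant power.* Let $K$ be the number of transmissions at a constant power, with mean $g$. Earlier transmissions never hinder decoding, so $\mathbb E[K-t\mid K>t]\le g$ for all real $t\ge0$. The function $\Phi(t)=\mathbb E[(K-t)^+]$ therefore satisfies $\Phi\le-g\Phi'$ almost everywhere. Hence

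$$\mathbb E[(K-t)^+]\le g\,e^{-t/g}. \tag{11}$$

Also, $\Pr\{K=1\}=e^{-\theta/P}>0$.

*CC.* The partial sums of the gains form a unit-rate Poisson process, so $K-1$ is Poisson with mean $\theta/P$. Thus $r(P)=P/(P+\theta)$, which is concave. Parts (i) and (iv) follow for this type.

*Type-I.* The function $r(P)=e^{-\theta/P}$ is concave for $P\ge\theta$, and $r(P)/P$ is largest at $P=\theta$. So $\hat r(P)=P/(e\theta)$ for $P\le\theta$, and $\hat r=r$ beyond that point.

For $P\ge\theta$, mode $P$ uses constant power. For $P<\theta$, in each slot of its turn the terminal transmits at power $\theta$ with probability $P/\theta$, and is silent otherwise. In both cases the turn length is geometric with mean $G(P)$, so the argument for (11) gives (1). Wald's identity gives the mean energy.

*IR: the slope at constant power.* Put $z=\theta/((e^R-1)P)$. The increments $\ln(1+X_i/z)$ have hazard rate $ze^y$ at $y\ge0$. The number of retransmissions $L$ is the number of renewals in $[0,R]$ of the renewal process with these increments. Write $M(z)=\mathbb E[L]$. Then

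$$\frac{\mathrm d}{\mathrm dP}\big(Pg(P)\big)=1+M(z)-zM'(z).$$

We show that $0\le M-zM'\le R$.

Let $m_\alpha(s)$ be the mean number of renewals in $[0,s]$ when the process starts at age $\alpha$. We first prove

$$0\le m_\alpha(s)-m_0(s)\le1-e^{-\alpha}\le\alpha. \tag{12}$$

Take independent times $\zeta$ and $\zeta'$ with hazard rates $ze^y$ and $z(e^\alpha-1)e^y$. Use $\zeta$ as the first renewal from age 0, and $\min(\zeta,\zeta')$ as the first renewal from age $\alpha$. The latter is never later, which gives the left inequality.

If $\zeta<\zeta'$, the two processes can be taken to coincide. The opposite event has probability $1-e^{-\alpha}$. Given $\zeta'=t<\zeta$ with $t\le s$, the two mean counts are $1+m_0(s-t)$ and $m_t(s-t)\ge m_0(s-t)$. The first exceeds the second by at most 1. If $t>s$, both counts vanish. This proves (12).

Now let $A(t)$ be the age of the renewal process and $L_t$ its count on $[0,t]$. Put $\Lambda_t=\int_0^te^{A(s)}\mathrm ds$. The likelihood of a path on $[0,R]$ depends on $z$ only through the factor $z^Le^{-z\Lambda_R}$. Here $\Lambda_R\le Re^R$, and $L$ is stochastically dominated by a Poisson variable. So $M$ is smooth, and differentiation under the expectation gives

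$$zM'(z)=\mathbb E[L\,(L-z\Lambda_R)].$$

The processes

$$U_t=L_t-z\Lambda_t,\qquad V_t=L_t+m_{A(t)}(R-t)$$

are square-integrable martingales, with $U_0=0$ and $V_R=L$. The process $U$ has finite variation and jumps by 1 at each renewal. Hence $\mathbb E[U_RV_R]$ is the expected sum of the jumps of $V$ at the renewals. The jump at a renewal at time $t$ is $1+m_0(R-t)-m_{A(t-)}(R-t)$. Therefore

$$M-zM'=\mathbb E\Big[\sum_{\text{renewals }t\le R}\big(m_{A(t-)}(R-t)-m_0(R-t)\big)\Big].$$

By (12), each term lies between 0 and $A(t-)$. The values $A(t-)$ are lengths of disjoint subintervals of $[0,R]$, so the sum lies in $[0,R]$. We have shown that

$$1\le(Pg(P))'\le1+R. \tag{13}$$

*IR: the concave majorant.* The function $r$ is continuous and nondecreasing, with $r(0)=0$, $r<1$ and $r(\infty)=1$. At any $P>0$ where $\hat r=r$, the majorant is differentiable with the same derivative as $r$. There, (iii) follows from (13).

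On a component $(P_1,P_2)$ of $\{\hat r>r\}$, the majorant is affine, say $\hat r(P)=\eta+\xi P$. We have $P_2<\infty$, since otherwise $\hat r$ would equal the constant $r(P_1)<1$ on $[P_1,\infty)$. We also have $P_1>0$, since otherwise $\eta=0$ and tangency at $P_2$ would give $(Pg)'=0$ there.

On $[P_1,P_2]$, the derivative $\mathcal E'=\eta G^2$ is monotone and agrees with $(Pg)'$ at both endpoints. This proves (iii). It also shows that $g(P_1)^2/g(P_2)^2\le1+R$.

For $P=sP_1+(1-s)P_2$, mode $P$ uses power $P_1$ for the whole turn with probability $s\,r(P_1)/\hat r(P)$, and power $P_2$ otherwise. Its mean length is $G(P)$ and its mean energy is $PG(P)$. Both $g(P_1)$ and $g(P_2)$ are at most $cG(P)$, so averaging (11) gives (1). Where $\hat r=r$, mode $P$ uses constant power. ∎

## Appendix B: Proof of Theorem 1

*Step 1: Reduction to independent stationary terminals.* At the start of a round, describe a terminal by $(b;k_1,\dots,k_N)$. Here $b$ is the number of rounds until it is due, and the $k_i$ are its last $N$ turn lengths. Indexed by rounds, these states form independent Markov chains, one per terminal.

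The chain of terminal $n$ is irreducible, because a turn has length 1 with positive probability. Its stationary law is

$$\frac1{NG_n}\prod_{i=1}^N\Pr\{K=k_i\},\qquad0\le b<k_1+\dots+k_N .$$

In stationarity, turns occur at rate $1/(NG_n)$ per round. Seen from a turn, the turn lengths are i.i.d. Per round, terminal $n$ therefore holds $1/N$ slots and spends energy $P_n/N$ on average, and a round lasts one slot on average.

The number of rounds between two visits to $(0;1,\dots,1)$ is $N$ times the total length of the intervening turns, and it can equal $N$. So the chain has period exactly $N$. The $N$ equally likely initial states lie in distinct cyclic classes. Hence the law of each chain converges to its stationary law, and the joint law converges to their product.

Now condition on the initial joint state. This state is positive recurrent, since the product of the stationary laws is invariant and gives it positive mass. At a return to it, every terminal has had exactly one turn in the preceding $N$ rounds. That turn had length 1 and took place in a round determined by the state. The ages are thus determined too, so the returns are regeneration times.

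By the renewal-reward theorem, each expected time average converges to the mean reward per round divided by the mean number of slots per round. Both means are taken under the stationary law of the recurrent class of the initial state. The marginals of that law are the stationary laws above, so the denominator is 1 in every class. This proves the claims on airtime and power.

Averaged over the initial states, the class laws give the Cesàro limit of the joint law, which is the product law. We may therefore compute $\Delta_n$ as the mean AoI area per round for independent stationary terminals.

*Step 2: The slots held by one terminal in a window.* Fix a stationary terminal whose turn length $K$ has mean $G$ and variance $\sigma^2$. In $y$ consecutive rounds, let $B$ be its number of turns and $A$ the number of slots it holds. Put $\nu=\mathbb E[B]=y/(NG)$. We claim that

$$\sigma^2\le dG^2,\qquad\mathbb E[A]=\frac yN,\qquad\operatorname{Var}A\le\frac{4dGy}N. \tag{14}$$

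Let $Z$ be exponential with mean $cG$ with probability $1/c$, and zero otherwise. Then $\mathbb E[Z]=G$, and the right side of (1) equals $\mathbb E[(Z-t)^+]$. So $K$ is below $Z$ in convex order: every convex function has no larger mean under $K$ than under $Z$. This order is preserved by independent sums [18, Sec. 3.A]. In particular, $\sigma^2\le\operatorname{Var}Z=dG^2$.

Seen from a turn, the $j$-th subsequent turn occurs after

$$T_j=N\sum_iw_iK_i$$

rounds. Here the $K_i$ are i.i.d. turn lengths, and $Nw_i$ counts the intervening waits to which $K_i$ contributes. Thus $0\le w_i\le1$ and $\sum_iw_i=j$.

Such a vector $w$ is a convex combination of 0–1 vectors with exactly $j$ ones. By Jensen's inequality, $T_j$ is below $N(K_1+\dots+K_j)$ in convex order. It is therefore also below $N(Z_1+\dots+Z_j)$, where the $Z_i$ are independent copies of $Z$.

The partial sums of the $Z_i$, including the empty sum, visit the origin and the points of a Poisson process of rate $1/(cG)$. Each point is visited $c$ times on average. Hence

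$$\sum_{j\ge1}\Pr\{N(Z_1+\dots+Z_j)\le s\}=c-1+\frac s{NG}.$$

Counting pairs of turns in the window, and using the convexity of $t\mapsto(y-t)^+$, we obtain

$$\begin{aligned}
\mathbb E[B(B-1)]&=\frac2{NG}\sum_{j\ge1}\mathbb E[(y-T_j)^+]\\
&\le\frac2{NG}\int_0^y\Big(c-1+\frac s{NG}\Big)\mathrm ds=2(c-1)\nu+\nu^2 .
\end{aligned}$$

So $\operatorname{Var}B\le d\nu$.

Whether a turn occurs in a round is decided before its length is drawn. Thus $A-GB$ is a sum of martingale differences, with mean 0 and variance $\sigma^2\nu$. It follows that $\mathbb E[A]=y/N$ and

$$\sqrt{\operatorname{Var}A}\le G\sqrt{d\nu}+\sigma\sqrt\nu\le2G\sqrt{d\nu}.$$

This proves (14).

*Step 3: The AoI.* Consider two consecutive turns of terminal $n$, of lengths $K_0$ and $K_1$, that are $Y$ rounds apart. Here $Y$ is a sum of $N$ i.i.d. turn lengths that includes $K_0$ but not $K_1$. The inter-delivery time is

$$S=K_1+\sum_{k\ne n}A_k,$$

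where $A_k$ is the number of slots held by terminal $k$ in a window of $Y$ consecutive rounds.

Given the path of terminal $n$, the $A_k$ are independent and obey (14) with $y=Y$. The conditional mean of $S$ is therefore $K_1+\frac{N-1}NY$. Let $\sigma_n^2$ be the variance of a turn length of terminal $n$. Since $\mathbb E[Y]=NG_n$,

$$\mathbb E[S]=NG_n,\qquad\operatorname{Cov}(K_0,S)=\frac{N-1}N\sigma_n^2,$$

$$\operatorname{Var}S\le\Big(1+\frac{(N-1)^2}N\Big)\sigma_n^2+4dG_n\sum_{k\ne n}G_k\le N\sigma_n^2+4dG_n\sum_{k\ne n}G_k .$$

The AoI just after the first delivery lies between 1 and $K_0$. So the AoI area between the two deliveries lies between $S(S+1)/2$ and $K_0S+S(S-1)/2$. Such intervals occur at rate $1/(NG_n)=1/\mathbb E[S]$ per round.

The lower bound in (6) follows from $\mathbb E[S^2]\ge\mathbb E[S]^2$. For the upper bound,

$$\begin{aligned}
\Delta_n&\le G_n+\frac{\operatorname{Cov}(K_0,S)}{NG_n}+\frac{NG_n}2+\frac{\operatorname{Var}S}{2NG_n}\\
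&\le\frac{NG_n}2+\Big(1+\frac d4+\frac d2\Big)G_n+\frac{2d}N\sum_{k\ne n}G_k ,
\end{aligned}$$

where we used $\sigma_n^2\le dG_n^2$ and $(N-1)/N^2\le1/4$. Since $d\ge1$, the coefficient in parentheses is at most $2d$. This proves (6). ∎
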